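# A Simplicial Algorithm without a Triangulation for the Stationary Point Problem on an Unbounded Polyhedron

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Simplicial algorithms rely on a triangulation for their termination. Regular simplices would be the most economical, but they do not triangulate $R^n$ for $n\ge3$. We show that no triangulation is needed. A regular simplex with edge length $\delta$ is placed at random and is reflected in a facet at each replacement step. For every continuous function and almost every constant perturbation of it, the algorithm terminates with probability one. Under the convergence condition of Dai, van der Laan, Talman and Yamamoto it yields an approximate stationary point. Along a regular path of a function with Lipschitz derivative, the expected number of steps per unit length is at most $(\rho_n+o(1))/\delta$ as $\delta\to0$, where $\rho_n\sim n^{3/2}/\sqrt\pi$. No triangulation of mesh $\delta$ has average directional density below $\rho_n/\delta$, and affine images of Freudenthal's triangulation have density of order at least $n^2/\delta$. A variable dimension version satisfies the corresponding bound for all Lipschitz functions, on average over the perturbation. Finally we consider functions that differ from the identity by a map with a small Lipschitz constant, under a random perturbation of size $\delta$. There the expected number of function evaluations is polynomial in $n$ and in the size of the region relative to $\delta$, whereas every method based on the standard Freudenthal triangulation needs $2^{\Omega(n)}$ evaluations in the worst case.

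## 1. Introduction

Let $K=\{x\in R^n\mid a_i\cdot x\le b_i,\ i=1,\dots,m\}$ be an unbounded polyhedron having a vertex, and let $f$ be a continuous function with values in $R^n$. A point $x\in K$ is a stationary point of $f$ on $K$ if $-f(x)$ lies in the normal cone $N(x,K)$. Dai, van der Laan, Talman and Yamamoto [DLTY] approximate such a point by following a piecewise linear path from an arbitrary $w\in K$ through a triangulation of $K$. We take $f$ to be defined on $R^n$. A function given only on $K$ can be composed with the nearest point map, which preserves continuity and Lipschitz constants.

Each simplex met by such a path costs a function evaluation and a pivot step, while the mesh controls the accuracy. Todd [T] therefore rated a triangulation by its average directional density, the mean number of simplices met per unit length. Eaves and Yorke [EY] showed that this is proportional to the surface density. Van der Laan and Talman [LT] improved Freudenthal's triangulation by a linear transformation, and further work is in [E], [D] and [TT]. At unit mesh all these triangulations have density of order $n^2$.

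We dispense with the triangulation. The algorithm keeps one regular simplex with edge length $\delta$, initially placed at random, and reflects it in the facet through which the path leaves. The simplices obtained in this way overlap, and a bounded region contains infinitely many of them, so the classical termination argument fails. We replace counting by measure: the steps are reversible and preserve a finite measure. Put

$$c_k=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k+1)/2)},\qquad \rho_k=c_k\,k\sqrt{k(k+1)/2}\ \sim\ \frac{k^{3/2}}{\sqrt\pi},\qquad \rho_0=0 .$$

Here $c_k$ is the mean absolute value of a coordinate on the unit sphere of $R^k$. The algorithm is applied to $f-q$ for a small vector $q$, and we prove the following.

(1) For almost every $q$ it terminates with probability one. Under the condition of [DLTY] it ends at an approximate stationary point (Theorem 4.2).

(2) If $f$ has a Lipschitz derivative and the exact path is regular with length $\ell$, the expected number of steps is at most $(\rho_n\ell+o(1))/\delta$ for $|q|=O(\delta^2)$, with an explicit error term (Theorem 5.4). This improves on the triangulation of [LT] by a factor of about $\sqrt n/2$. No triangulation of mesh $\delta$ has density below $\rho_n/\delta$, and for $n\ge3$ no periodic one attains it (Theorem 5.1).

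(3) For every Lipschitz $f$, a variable dimension version has asymptotic rate at most $\rho_k/\delta$ where the path moves in a $k$-dimensional cell. This holds on average over $q$ and needs no regularity assumption (Theorem 6.1).

(4) Suppose $f$ differs from the identity by a map whose Lipschitz constant is a small absolute constant, and $q$ is uniform in a ball of radius $\delta$. Then a bound of order $n^{3/2}/\delta$ on the rate of function evaluations holds for every $\delta$ (Theorem 7.2). On the same class, Freudenthal's triangulation in its standard position forces $2^{\Omega(n)}$ evaluations (Theorem 7.3).

The optimality in (2) refers to the average over directions. We do not decide whether some triangulation of unit mesh has density $o(n^2)$.

Several ingredients come from elsewhere. Reflection of a regular simplex is the move of the direct search method of Spendley, Hext and Himsworth [SHH], and Allgower and Georg [AG] used affine reflections to generate triangulations. Averaging over all congruent copies of a simplex is the smearing construction of Gromov and Thurston [Th]. The orientation argument is that of Eaves and Scarf [ES], and the bound on expected numbers of steps is a form of Kac's recurrence argument [Ka]. Probability one convergence of smooth homotopies [CMY] and their smoothed analysis [ADDYZ] concern differentiable paths. I know of no earlier convergence proof for complementary pivoting with reflected regular simplices.

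Section 2 proves the basic theorem for path following by reflections. Section 3 constructs the algorithm and section 4 proves its convergence. Section 5 counts its steps and compares it with triangulations. Sections 6 and 7 treat the variable dimension version and nearly linear problems.

## 2. Generalization of the Basic Theorem for Path Following

Fix $\delta>0$. For a $k$-dimensional affine subspace $E$ of $R^n$, an *$E$-simplex* is a regular $k$-simplex in $E$ with edge length $\delta$ and numbered vertices $v_0,\dots,v_k$. The isometries of $E$ act simply transitively on these simplices, so Haar measure gives a measure $\mu$ on them. We normalize it so that the simplices containing a given point $x\in E$ have measure one. To *draw a simplex at $x$* is to sample from this probability measure. The orientation and the barycentric coordinates of $x$ are then uniform and independent.

Reflection in the facet opposite $v_i$ replaces $v_i$ by

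$$\frac2k\sum_{j\ne i}v_j-v_i. \tag{2.1}$$

In the isometry group this is right multiplication by a fixed element. The group is unimodular, so each reflection preserves $\mu$.

Let $P=R^n\times[0,T]$, with points $u=(z,t)$, be subdivided into finitely many $(n+1)$-dimensional polyhedra, called cells, which meet face to face. Let $x:P\to R^n$ be bounded, continuous and affine on each cell, with $x(z,0)=w$.

Let $(E_j)$ be a finite family of affine subspaces with $E_0=R^n$. To each cell $C$ we attach an index set $J(C)$ such that $x(C)\subset E_j$ for $j\in J(C)$. Outside section 6 we shall only need $J(C)=\{0\}$. A *room* is a pair $(C,\sigma)$, where $\sigma$ consists of an $E_j$-simplex $\sigma_j$ for each $j\in J(C)$. Rooms carry the product measure, again written $\mu$. The *body* of the room is

$$\{u\in C\mid x(u)\in\sigma_j\text{ for all }j\in J(C)\}.$$

A *wall* is the part of the body lying in one facet of $C$, or the part where one barycentric coordinate of $x(u)$ vanishes.

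A *reflection system* assigns to each room a continuous piecewise linear map $g_{C,\sigma}$ from its body to $R^n$, depending measurably on $\sigma$, such that:

(1) the number of linear pieces and $|g_{C,\sigma}(z,t)-z|$ are uniformly bounded;

(2) if $\sigma'$ arises from $\sigma$ by one reflection, then $g_{C,\sigma}=g_{C,\sigma'}$ where both are defined;

(3) if $C$ and $C'$ share a facet and $\sigma_j=\sigma'_j$ for $j\in J(C)\cap J(C')$, then $g_{C,\sigma}=g_{C',\sigma'}$ where both are defined;

(4) if $C$ has a facet in $t=0$, then $0\in J(C)$ and $g_{C,\sigma}(z,0)=z+a(\sigma_0)$, where $a$ does not depend on $C$.

On each linear piece define the vector $\xi\in R^{n+1}$ by

$$p\cdot\xi=\det\begin{bmatrix}Dg_{C,\sigma}\\ p^\top\end{bmatrix}\quad\text{for all }p. \tag{2.2}$$

It lies in the kernel of $Dg_{C,\sigma}$. If two affine maps agree on a hyperplane with normal $p$, their derivatives differ by a matrix whose rows are multiples of $p^\top$. They therefore give the same value of $p\cdot\xi$.

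LEMMA 2.1. For almost every $q\in R^n$, almost every room has the following property. The solutions of $g_{C,\sigma}=q$ form a bounded number of disjoint polygonal arcs and loops, consistently directed by $\xi$. Only the end points of the arcs lie on walls. Each lies on exactly one wall, which the arc meets transversally.

Proof. Fix the orientations of the simplices. Consider any set of barycentric coordinates that omits at least one coordinate of each simplex. Translations change the constant terms of these coordinates independently. Hence, for almost all translations, no coordinate vanishes identically on $C$, and the points lying on two walls form a set of dimension at most $n-1$.

Exclude those $q$ that lie in the image of this set, or in the image of a face of a linear piece on which the map has rank less than $n$. They form a null set. For other $q$ the solution set is compact by (1) and meets each piece in at most one segment. It crosses facets of pieces transversally in their relative interiors, and the directions agree there by the remark after (2.2). Fubini's theorem completes the proof. //

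We call the initial point of an arc an *entrance* and its final point an *exit*, each taken together with its room. For a set $Y$ of entrances, or of exits, put

$$\mathfrak m(Y)=\sum_C\int\#\{u\mid (C,\sigma,u)\in Y\}\,d\mu(\sigma).$$

This measure is finite because $x$ is bounded.

The path is generated as follows. Draw $\sigma_0$ at $w$, start at $(q-a(\sigma_0),0)$, and draw at $w$ the other simplices required by the cell of this point. In each room follow the arc to its exit $u$. We call this a *step*.

- If $x(u)$ lies in a facet of some $\sigma_j$, reflect $\sigma_j$ in that facet.
- If $u$ lies in a common facet of $C$ and $C'$, pass to $C'$. Keep the simplices with indices in $J(C)\cap J(C')$, and draw the other required simplices independently at $x(u)$.
- If $t=T$, stop.

THEOREM 2.2. For a reflection system and almost every $q$:

(a) with probability one the path is well defined and reaches $t=T$ in finitely many steps;

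(b) for each measurable set $Y$ of exits, the expected number of exits in $Y$ used by the path is at most $\mathfrak m(Y)$;

(c) the measure of the exits in $t=T$ exceeds that of the entrances in $t=T$ by exactly one.

Proof. Following an arc is a bijection from entrances to exits which does not change the room, so it preserves $\mathfrak m$. We examine the passage from exits to entrances.

A reflection preserves $\mu$ and is its own inverse. The two bodies lie on opposite sides of their common wall, and $p\cdot\xi$ has the same value for both when $p$ is normal to that wall. So reflections map the exits on such walls onto the entrances on such walls, and preserve $\mathfrak m$.

Next let $F$ be a common facet of $C$ and $C'$, and let $\sigma^*$ denote the simplices that are kept. By (3) the map on $F$ depends only on $\sigma^*$. So does the countable set $Z(\sigma^*)$ of nondegenerate solutions in $F$ at which $\xi$ points from $C$ to $C'$. Up to a null set, an exit of $C$ through $F$ consists of $\sigma^*$, a point $u\in Z(\sigma^*)$, and arbitrary further simplices containing $x(u)$. Entrances of $C'$ through $F$ have the same description. In both cases the further simplices range over a set of measure one. By Fubini's theorem, discarding the old simplices and drawing the new ones carries $\mathfrak m$ on these exits to $\mathfrak m$ on these entrances.

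On $t=0$ the last coordinate of $\xi$ equals one by (4), so there are no exits there. The restriction $\mathfrak m_0$ of $\mathfrak m$ to the entrances in $t=0$ is exactly the law of the initial state.

Let $\mathfrak m_T$ be the restriction of $\mathfrak m$ to the entrances in $t=T$. Let $\mathcal K$ be the substochastic kernel taking an entrance to the next one. We have shown that

$$\mathfrak m=\mathfrak m_0+\mathfrak m_T+\mathfrak m\mathcal K. \tag{2.3}$$

Comparing total masses gives (c). Induction gives $\mathfrak m_0+\mathfrak m_0\mathcal K+\dots+\mathfrak m_0\mathcal K^i\le\mathfrak m$ for all $i$, which proves (b). In particular the exceptional rooms of Lemma 2.1 are almost surely avoided, and the expected number of steps is finite. The path can stop only in $t=T$, so (a) follows. //

An $E$-simplex of dimension $k\ge1$ has inradius $\delta/\sqrt{2k(k+1)}$. The ratio of its surface area to its volume is therefore

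$$\frac{k\sqrt{2k(k+1)}}{\delta}=\frac{2\rho_k}{c_k\delta}. \tag{2.4}$$

LEMMA 2.3. Let $q$ be random with density $\varphi$. Let $X$ be the derivative of $x$ on $C$, let $j\in J(C)$ with $k=\dim E_j\ge1$, and let $W\subset C$ be a Borel set. The expected number of reflections of $\sigma_j$ made in $C$ at points of $W$ is at most

$$\frac{2\rho_k}{c_k\delta}\int_W \mathbf E'\big[\varphi(g_{C,\sigma}(u))\,(\nu\cdot X\xi)_+\big]\,du. \tag{2.5}$$

Under $\mathbf E'$ the simplex $\sigma_j$ has uniform orientation, $x(u)$ has a uniform position on its boundary, and $\nu$ is the outer unit normal there. The other simplices are drawn at $x(u)$.

The expected number of exits through a facet $F$ of $C$ is at most $\int_F\mathbf E[\varphi(g_{C,\sigma})|\xi|]$, where under $\mathbf E$ all simplices are drawn at $x(u)$.

Proof. On a wall with outer unit normal $p$ the Jacobian of $g_{C,\sigma}$ is $|p\cdot\xi|$, and exits have $p\cdot\xi>0$. By the area formula, the mean over $q$ of the number of exits on the wall is the integral of $\varphi(g_{C,\sigma})(p\cdot\xi)_+$ over the wall. Integrating with respect to $\mu$ and using Theorem 2.2(b) gives the second assertion.

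For a facet of $\sigma_j$ we have $p=X^\top\nu/|X^\top\nu|$. If $X^\top\nu=0$, the wall is empty for almost all translations. Translating $\sigma_j$ by $s\nu$ moves the hyperplane of the wall by $s/|X^\top\nu|$. So $ds$ times area on the wall equals $|X^\top\nu|\,du$, which turns $(p\cdot\xi)_+$ into $(\nu\cdot X\xi)_+$. The translations orthogonal to $\nu$ move $x(u)$ uniformly over the facet and contribute its area. For fixed orientation, $\mu$ is Lebesgue measure on translations divided by the volume of $\sigma_j$. Summing over the facets and using (2.4) gives (2.5). //

## 3. Construction of the Algorithm

As in [DLTY], choose $h$ with $h\cdot r>0$ for every nonzero recession direction $r$ of $K$. Let $\theta>0$ be the minimum of $h\cdot r$ over unit recession directions. Choose $h_0$ larger than $h\cdot w$ and larger than $h\cdot v$ for every vertex $v$ of $K$. For $T>1$ put

$$K(t)=\{x\in K\mid h\cdot x\le h_0+t-1\}\quad(1\le t\le T),$$

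$$K(t)=w+t(K(1)-w)\quad(0\le t\le1).$$

For $t>0$ these polytopes have the same normal cones. Their vertices move affinely on each of the intervals $[0,1]$ and $[1,T]$. We write $B$ for the largest speed of a vertex.

Let $x(z,t)$ be the point of $K(t)$ nearest to $z$. For a face $F(t)$ with normal cone $N$, and for each of the two intervals $I$, define the cell

$$C=\{(x+y,t)\mid t\in I,\ x\in F(t),\ y\in N\}.$$

These cells form a subdivision $\mathcal M$ of $P$, whose slices for $t>0$ are the normal manifolds of Robinson [Ro]. On $C$ the point $x(z,t)$ is the projection of $z$ on the affine hull of $F(t)$. Hence

$$x(z,t)=\Pi z+t\beta+\text{const}, \tag{3.1}$$

where $\Pi$ is an orthogonal projection and $|\beta|\le B$.

Put $g(u)=f(x(u))+z-x(u)$. The solutions of $g=q$ at level $t$ correspond to the stationary points of $f-q$ on $K(t)$. In the variables $(x,z-x)$, the path of zeros of $g$ issuing from $t=0$ is the path of [DLTY] until it first meets a stationary point on $K$.

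For a simplex $\sigma$ let $f_\sigma$ be the affine map that agrees with $f$ at the vertices. Take $J(C)=\{0\}$ for every cell, and

$$g_{C,\sigma}(u)=g_\sigma(u)=f_\sigma(x(u))+z-x(u). \tag{3.2}$$

Conditions (1)–(4) of section 2 clearly hold. We call the resulting procedure the *reflection algorithm*. Its maps are affine, so each room has at most one exit.

To describe a step, write $K(t)=\{x\mid a_i\cdot x\le b_i(t),\ i=0,\dots,m\}$ with $a_0=h$. Let $I(F)$ index the constraints binding on $F(t)$. The segment in a room is given by

$$\sum_j\lambda_jf(v_j)+\sum_{i\in I(F)}\alpha_ia_i=q,\qquad\sum_j\lambda_j=1,\qquad\sum_j\lambda_jv_j\in F(t),\qquad\lambda,\alpha\ge0 .$$

When $K$ is a simple polyhedron without redundant constraints, the segment is traversed by one linear programming pivot step. If $\lambda_j$ drops to zero, $v_j$ is replaced according to (2.1) and $f$ is evaluated at the new vertex. A change of face needs no evaluation. Only $n+1$ vertices are stored, and they lie within distance $\delta$ of $K(T)$.

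## 4. Convergence Condition

We use Condition 5.2 of [DLTY].

CONDITION 4.1. There is a bounded set $U$ such that each $x\in K\setminus U$ admits a nonzero recession direction $r$ of $K$ with $r\cdot f(x)\ge0$ and with $a_i\cdot r=0$ for all constraints binding at $x$.

Let $\varepsilon(\delta)$ be the supremum of $|f_\sigma(x)-f(x)|$ over $x\in K(T)$ and $\sigma\ni x$. It tends to zero with $\delta$. For $x=\sum\lambda_jv_j$ in $\sigma$ we have $\sum\lambda_j|v_j-x|^2\le\delta^2/2$. So Taylor's formula gives

$$\varepsilon(\delta)\le H\delta^2/4\quad\text{if }Df\text{ is Lipschitz with constant }H. \tag{4.1}$$

THEOREM 4.2. Let $f$ be continuous, $w\in K$ and $\delta>0$. For almost every $q$ the reflection algorithm terminates with probability one, and its expected number of steps is finite. Suppose also that Condition 4.1 holds and that the hyperplane $h\cdot x=h_0+T-1$ misses $U$. Then the final point $x\in K$ satisfies

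$$\operatorname{dist}(-f(x),N(x,K))\le(1+|h|/\theta)\,(|q|+\varepsilon(\delta)).$$

Proof. The first assertion is Theorem 2.2. At the final point $q-f_\sigma(x)=y+\alpha h$ with $y\in N(x,K)$ and $\alpha\ge0$. Thus $|f(x)+y+\alpha h|\le\eta$, where $\eta=|q|+\varepsilon(\delta)$.

If $\alpha>0$, then $x$ lies on the hyperplane and hence outside $U$. Take a unit vector $r$ from Condition 4.1. Since $r\cdot y=0$ and $r\cdot f(x)\ge0$,

$$\alpha\theta\le r\cdot(f(x)+y+\alpha h)\le\eta .$$

In all cases $|f(x)+y|\le\eta+|h|\eta/\theta$. //

The vector $q$ may be arbitrarily small. Here it only serves to resolve degeneracy.

## 5. Number of Steps and Comparison with Triangulations

Let $\mathcal T$ be a locally finite triangulation of $R^k$ of mesh at most $\delta$, meaning that all simplices have Euclidean diameter at most $\delta$. Its surface density is the lower limit of the area of its $(k-1)$-skeleton per unit volume in large balls. Following [EY], its average directional density $\rho(\mathcal T)$ is $c_k$ times this number. If $\mathcal T$ is periodic and is put in uniformly random position, a curve of length $\ell$ crosses $\rho(\mathcal T)\ell$ facets on average, by Crofton's formula.

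THEOREM 5.1. (a) We have $\rho(\mathcal T)\ge\rho_k/\delta$. The inequality is strict if $\mathcal T$ is periodic and $k\ge3$.

(b) Suppose the vertices of $\mathcal T$ lie in a lattice $\Lambda$ and all simplices have volume at most $V\det\Lambda/k!$. Then $\rho(\mathcal T)\ge k^2/(8V^{1/k}\delta)$. For affine images of Freudenthal's triangulation this holds with $V=1$.

Proof. A simplex with barycentric coordinates $\lambda_i$ has surface to volume ratio $k\sum_i|\nabla\lambda_i|$. Each facet belongs to two simplices, so $\rho(\mathcal T)$ is at least $c_k/2$ times the infimum of this ratio.

(a) By Jung's theorem the simplex lies in a ball with some centre $c$ and radius $R\le\delta\sqrt{k/(2k+2)}$. The least such radius attains the bound only for the regular simplex with edge length $\delta$. The matrix $\sum_i(v_i-c)\nabla\lambda_i^\top$ is the identity, and taking traces gives $k\le R\sum_i|\nabla\lambda_i|$. Hence the ratio is at least (2.4).

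In the periodic case equality would force all simplices to be regular. For $k\ge3$ this is impossible, since their dihedral angle $\arccos(1/k)$ lies strictly between $\pi/3$ and $\pi/2$ and differs from $2\pi/5$.

(b) Any $k$ of the gradients have determinant $\pm1/(k!\operatorname{vol}\sigma)$. Hadamard's inequality and the inequality of the means give $\sum_i|\nabla\lambda_i|\ge k(V\det\Lambda)^{-1/k}$.

Every point $x$ of the simplex satisfies $\sum\lambda_i|v_i-x|^2\le R^2\le\delta^2/2$. So the balls of radius $\delta/\sqrt2$ about $\Lambda$ cover $R^k$, and $\det\Lambda\le(\pi e\delta^2/k)^{k/2}$. The claim follows from $c_k\ge\sqrt{2/(\pi k)}$ and $\pi\sqrt{2e}<8$. //

At mesh $\delta$, Freudenthal's triangulation has density asymptotic to $\sqrt k\,\rho_k/\delta$. The triangulation of [LT] has asymptotically half of that. We now show that the reflection algorithm achieves the rate in (a).

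LEMMA 5.2. The $R^n$-simplices within distance $\eta$ of a curve of length $\ell$ have measure at most $\exp(2n^2\eta/\delta)\,(1+\rho_n\ell/\delta)$.

Proof. The inradius is at least $\delta/(2n)$. So the curve meets the simplex $\hat\sigma$ obtained by dilating $\sigma$ about its centre by the factor $1+2n\eta/\delta$. By approximation we may assume that the curve is polygonal.

Fix the orientation. The translations for which $\hat\sigma$ meets the curve form the set swept out by $-\hat\sigma$ along the curve. Its volume is at most $\operatorname{vol}\hat\sigma$ plus, for each segment, the length of the segment times the area of the projection of $\hat\sigma$ along it. By Cauchy's formula this area averages to $c_n/2$ times the surface area of $\hat\sigma$. Divide by $\operatorname{vol}\sigma$ and use (2.4). //

Let $S$ be the component of $g^{-1}(0)$ that meets $t=0$. For the rest of this section we measure distance in $P$ by $|u-u'|+|x(u)-x(u')|$.

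CONDITION 5.3. The set $S$ is a union of $N$ arcs, each assigned to a cell containing it, whose images under $x$ have total length $\ell$. There are $\kappa\ge1$ and $r>0$ such that every point $u$ of a cell $C$ within distance $r$ of $S$ is within distance $\kappa|g(u)|$ of an arc assigned to $C$.

By the implicit function theorem and compactness, this holds under the usual assumption that $f$ is continuously differentiable and $0$ is a regular value of $g$ on all faces of all cells.

THEOREM 5.4. Let $Df$ be Lipschitz with constant $H>0$, let Condition 5.3 hold, and let $\kappa H\delta^2<2r$. For almost every $q$ with $|q|\le H\delta^2/4$, the expected number of steps of the reflection algorithm is at most

$$\exp(n^2\kappa H\delta)\Big(N+\frac{\rho_n\ell}{\delta}\Big).$$

Proof. Put $\eta=\kappa H\delta^2/2<r$. By (4.1), every point of the computed path satisfies $|g|\le H\delta^2/2$. The path starts within distance $\eta$ of $S$, and by Condition 5.3 its distance from $S$ never lies in $(\eta,r]$. By continuity it stays within distance $\eta$.

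Hence in every room $(C,\sigma)$ that the path uses, $\sigma$ is within distance $\eta$ of the image of an arc assigned to $C$. A room has at most one exit. Apply Lemma 5.2 to each arc, sum, and use Theorem 2.2(b). //

In particular, the bound is $O(N+n^{3/2}\ell/\delta)$ with an absolute constant as soon as also $\delta\le1/(n^2\kappa H)$.

## 6. Lipschitz Functions and Simplices of Variable Dimension

For $C\in\mathcal M$ let $E_C$ be the affine hull of $x(C)$, and let $k(C)$ be its dimension. The algorithm of [DLTY] uses simplices of dimension $k(C)$ in such a cell. We can do the same, using an $n$-simplex only to pass from one cell to the next.

Let $f$ be Lipschitz with constant $L>0$. For $u\in C$ put

$$s(u)=\min\{2L\delta,\operatorname{dist}(u,\partial C)\}.$$

Refine $\mathcal M$ by hyperplanes, whose number is bounded independently of $\delta$, so that $s$ is affine on each new cell. Call a new cell *inner* if $s=2L\delta$ on it, and *outer* otherwise.

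Every new cell in $C$ carries an $E_C$-simplex $\tau$, with index $C$. Outer cells also carry an $R^n$-simplex $\sigma$, with index $0$. Let $[y]_s$ denote the vector $y$ with each coordinate truncated to $[-s,s]$. With $x=x(u)$, we use the maps

$$\begin{aligned}&f_\tau(x)+z-x&&\text{on inner cells},\\ &f_\sigma(x)+[f_\tau(x)-f_\sigma(x)]_{s(u)}+z-x&&\text{on outer cells}.\end{aligned} \tag{6.1}$$

For $x\in\sigma\cap\tau$ both interpolants are within $L\delta$ of $f(x)$. So the two formulas agree where $s=2L\delta$. On $\partial C$ the second formula reduces to (3.2). Thus (6.1) is a reflection system, with at most $3^n$ linear pieces per room. Its maps are within $2L\delta$ of $g$, because each coordinate of the second formula lies between the corresponding coordinates obtained from $f_\sigma$ and $f_\tau$. Since $s=0$ on $t=T$, Theorem 4.2 applies to it unchanged.

Let $S_q$ be the component of $g^{-1}(q)$ that meets $t=0$. By the coarea formula it is rectifiable for almost every $q$. Let $\ell_k(q)$ be the length, counted with multiplicity, of the image under $x$ of the part of $S_q$ lying in cells with $k(C)=k$.

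THEOREM 6.1. Let $f$ be Lipschitz, and let $q$ have a continuous density $\varphi$ with compact support, not depending on $\delta$. As $\delta\to0$, the expected number of function evaluations and the expected number of linear pieces of the path for (6.1) are at most

$$\frac1\delta\Big(\sum_{k=1}^n\rho_k\,\mathbf E\,\ell_k(q)+o(1)\Big).$$

Proof. Let $\delta\le1$. All paths lie in a fixed bounded set, to which we restrict all integrals. The derivatives of the maps (6.1), and hence the vectors $\xi$, are bounded independently of $\delta$.

The facets of the refined cells have bounded total area in this set, and the outer cells have volume $O(\delta)$. By Lemma 2.3, the expected number of changes of cell is $O(1)$, and so is the expected number of reflections in outer cells. Each such event accounts for a bounded number of evaluations and linear pieces. It remains to count the reflections in inner cells, each of which accounts for one evaluation and one piece.

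For $\eta\ge0$ let $W_\eta$ be the set of points $u$ that are joined to $t=0$ by a compact connected set on which $|g-g(u)|\le\eta$. Hausdorff limits of such sets are compact and connected. So the sets $W_\eta$ are closed and decrease to $W_0=\{u\mid u\in S_{g(u)}\}$ as $\eta\to0$. Every computed path lies in $W_\eta$ once $4L\delta\le\eta$.

Fix $C$ with $k=k(C)\ge1$. By Rademacher's theorem, the restriction of $f$ to $E_C$ is differentiable at $x(u)$ for almost every $u\in C$. At such a point the first map in (6.1) and its derivative converge to $g(u)$ and $Dg(u)$. The convergence is uniform over $\tau\ni x(u)$, because these simplices all have the same shape.

Let $\xi_g$ be the vector (2.2) for $g$. The normal $\nu$ is uniform on a unit sphere in dimension $k$, so the integrand in (2.5) tends to $\varphi(g)\,c_k|X\xi_g|/2$. Apply dominated convergence with $W_\eta$, and then let $\eta\to0$. The upper limit of $\delta$ times the expected number of reflections in the inner cells of $C$ is at most

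$$\rho_k\int_{C\cap W_0}\varphi(g(u))\,|X\xi_g(u)|\,du .$$

Here $|\xi_g|$ is the Jacobian of $g$, and $\xi_g$ is tangent to its level sets. By the coarea formula the integral is the expected length, with multiplicity, of $x(S_q\cap C)$. Summing over $C$ proves the theorem. //

## 7. Nearly Linear Stationary Point Problems

We return to the reflection algorithm (3.2). Suppose that $f(v)=v+\psi(v)$, where $\psi$ has Euclidean Lipschitz constant $\gamma$. Such problems can be solved by iteration when $\gamma<1$. The question here is how a general simplicial method behaves on them when $\psi$ may oscillate at the scale of the mesh.

Let $\Psi=\sum_i\psi(v_i)\nabla\lambda_i^\top$ be the derivative of the interpolant $\psi_\sigma$. For a regular simplex with centre $c$,

$$\nabla\lambda_i=\frac{2(v_i-c)}{\delta^2},\qquad\sum_i\nabla\lambda_i\nabla\lambda_i^\top=\frac2{\delta^2}I. \tag{7.1}$$

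We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. By (7.1), any vectors $d_i$ satisfy

$$\Big\|\sum_id_i\nabla\lambda_i^\top\Big\|_F^2\le\frac2{\delta^2}\sum_i|d_i|^2. \tag{7.2}$$

Taking $d_i=\psi(v_i)-\psi(c)$ gives $\|\Psi\|_F\le\gamma\sqrt n$. For a random orientation the operator norm is much smaller.

LEMMA 7.1. There is an absolute constant $\gamma_0\in(0,1/8]$ with the following property. Let $\gamma\le\gamma_0$. Fix a point $x$ and its barycentric coordinates in $\sigma$, and let the orientation of $\sigma$ be uniform. Then $\|\Psi\|>1/4$ with probability at most $10^{-n}$.

Proof. For $n\le3$ we always have $\|\Psi\|\le1/4$, so let $n\ge4$. Write $v_i=c+Ry_i$, where the $y_i$ are the vertices of a fixed simplex centred at the origin and $R$ is a uniform orthogonal matrix. Then $x-c$ is a fixed multiple of $Ro$ for a fixed unit vector $o$.

We may write $R=R_0Q$, where $R_0$ is uniform and $Q$ is an independent uniform rotation fixing $o$. Condition on $R_0$. This fixes $c$. For unit vectors $a,a'$ put

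$$Z(Q)=a'\cdot\Psi Ra=\sum_i\alpha_i\,a'\cdot\psi(c+R_0Qy_i),\qquad\alpha_i=\frac{2\,y_i\cdot a}{\delta^2}.$$

We have $\sum\alpha_i=0$, $\sum\alpha_i^2=2/\delta^2$ and $\sum y_iy_i^\top=(\delta^2/2)I$. By the Cauchy–Schwarz inequality, $Z$ is $\gamma$-Lipschitz in the Frobenius norm.

Let $y_i'$ be a nearest vector to $y_i$ among those orthogonal to $o$ and of the same length. Then $|y_i-y_i'|\le\sqrt2\,|o\cdot y_i|$, and all the vectors $Qy_i'$ have the same law. Hence

$$|\mathbf EZ|\le\sqrt2\,\gamma\sum_i|\alpha_i|\,|o\cdot y_i|\le\sqrt2\,\gamma .$$

Concentration of Lipschitz functions on the rotation group [GM] gives $\mathbf P(Z>\mathbf EZ+s)\le\exp(-c'ns^2/\gamma^2)$ with an absolute $c'>0$.

Take a $1/4$-net of the unit sphere with at most $9^n$ points. If $\|\Psi\|>1/4$, then $Z>1/8$ for some pair $a,a'$ in the net. For small $\gamma$ this has probability at most $81^n\exp(-c'n(1/8-\sqrt2\gamma)^2/\gamma^2)$, which is at most $10^{-n}$ if $\gamma_0$ is small enough. //

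THEOREM 7.2. Let $\gamma\le\gamma_0$, and let $q$ be uniform in the ball of radius $\delta$ about the origin. For every $K$, $w$ and $\delta>0$, the expected number of function evaluations of the reflection algorithm is at most

$$n+1+140\,n^{3/2}BT/\delta .$$

Proof. There are $n+1$ initial evaluations and one for each reflection. Here $g_\sigma(u)=z+\psi_\sigma(x(u))$. By (3.1), the last coordinate $\Delta$ of $\xi$ and the vector $V=X\xi$ are

$$\Delta=\det(I+\Pi\Psi),\qquad V=\operatorname{adj}(I+\Pi\Psi)\,\beta .$$

The singular values of $\Psi$ sum to at most $\gamma n$. So $|\Delta|\le e^{\gamma n}$ and $|V|\le e^{\gamma n}B$.

Let $\varphi$ be the density of $q$, and let $\varphi'$ be the uniform density on the ball of radius $(1+1/n)\delta$. By Lemma 2.3 and (2.4), the expected number of reflections is at most

$$\frac{2n^2}{\delta}\int_0^T\!\!\int\mathbf E'\big[\varphi(g_\sigma)(\nu\cdot V)_+\big]\,dz\,dt. \tag{7.3}$$

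Fix $t\in(0,T)$ with $t\ne1$. Call $\sigma$ *good* if $\|\Psi\|\le1/4$, and *bad* otherwise.

We first treat the bad simplices. The map $g(\cdot,t)$ is the identity plus a $\gamma$-Lipschitz map, and $|g_\sigma-g|\le\gamma\delta$. So $\varphi(g_\sigma)$ and $\varphi'(g_\sigma)$ vanish for $z$ outside a fixed ball of radius $3\delta$. By Lemma 7.1, the bad simplices contribute at most $3^ne^{\gamma n}10^{-n}B\le B/\sqrt n$ to the inner integral of (7.3).

Next apply Theorem 2.2(c) with $t$ in place of $T$, and average over $q$ with density $\varphi'$. The area formula gives $\int\mathbf E[\varphi'(g_\sigma)\Delta]\,dz=1$. Only bad simplices have $\Delta<0$, so the same estimate yields

$$\int\mathbf E[\varphi'(g_\sigma)\Delta_+]\,dz\le2. \tag{7.4}$$

We bound the contribution of the good simplices by comparison with (7.4). Fix $u$. Under $\mathbf E'$, let $x=x(u)$ lie in the facet opposite $v_i$, with normal $\nu_i$. Take an independent $s\in[0,1]$ with density $n(1-s)^{n-1}$, and put $\sigma'=\sigma-s(v_i-x)$. Then $\sigma'$ has the law of a simplex drawn at $x$, and it is independent of the uniform index $i$. The event $s\le1/n$ has probability at least $1/2$.

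Suppose that this event occurs and that $\sigma$ is good. Primes will refer to $\sigma'$. The translation has length at most $\delta/n$, so (7.2) gives $\|\Psi-\Psi'\|_F\le2\gamma/\sqrt n$. Thus $\|\Psi'\|\le1/2$, and the singular values of $\Psi-\Psi'$ sum to at most $2\gamma$. Since $V/\Delta=(I+\Pi\Psi)^{-1}\beta$, it follows that

$$0<\Delta\le e^{4\gamma}\Delta'\le2\Delta',\qquad\Big|\frac V\Delta-\frac{V'}{\Delta'}\Big|\le\frac B{\sqrt n}.$$

Moreover $|\psi_\sigma(x)-\psi_{\sigma'}(x)|\le(\gamma+\frac12)\delta/n$, and therefore $\varphi(g_\sigma)\le e\,\varphi'(g_{\sigma'})$.

Whenever $\|\Psi'\|\le1/2$ we have $|V'/\Delta'|\le2B$. By (7.1), the average of $|\nu_i\cdot V'/\Delta'|$ over $i$ is then at most $2B/\sqrt n$. Combining these estimates,

$$\tfrac12\,\mathbf E'\big[1_{\rm good}\,\varphi(g_\sigma)(\nu\cdot V)_+\big]\le\frac{6eB}{\sqrt n}\,\mathbf E\big[\varphi'(g_{\sigma'})\Delta'_+\big].$$

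By (7.4), the inner integral in (7.3) is at most $(24e+1)B/\sqrt n<70B/\sqrt n$. //

This bound does not involve the number of faces met by the path. Those faces cost pivot steps but no evaluations.

Freudenthal's triangulation with vertex set $Z^n$ has mesh $\delta=\sqrt n$. Its piecewise linear approximation is

$$\bar f(x)=\int_0^1f(\lfloor x+s\mathbf 1\rfloor)\,ds,$$

where $\mathbf 1$ is the vector of ones. We use the following lower bound of Rubinstein [Ru], which builds on [HPV]. There are constants $L_0\ge1$ and $\varepsilon_0>0$ such that $2^{\Omega(d)}$ evaluations are needed by any randomized algorithm that, for every $L_0$-Lipschitz map $G$ of $[0,1]^d$ into itself, finds with probability at least $2/3$ a point $\zeta$ with $|G(\zeta)-\zeta|\le\varepsilon_0\sqrt d$. The norms are Euclidean.

THEOREM 7.3. For each $\gamma\in(0,1)$ there are $c>0$ and an integer $M$ such that the following holds for all large multiples $n$ of $2M$. Let $K=\{x\mid x\ge-\sqrt n\,\mathbf 1\}$. Let $q$ be zero, or uniform in the ball of radius $\sqrt n$. Consider any method, randomized or not, that evaluates $f$ only on $Z^n$ and returns a stationary point of $\bar f-q$ on $K$. Then for some $\gamma$-Lipschitz $\psi$ with values in $[-2,0]^n$, its expected number of evaluations is at least $2^{cn}$.

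Proof. Write $n=2Md$, and divide the coordinates into $d$ pairs of blocks of size $M$. Let $p$ have the entries $0,1/M,\dots,(M-1)/M$ in every block. For $v\in R^n$, let $(Av)_j$ be the mean of $v$ over the first block of pair $j$ minus its mean over the second. For $\zeta\in R^d$, let $\iota\zeta$ equal $\zeta_j$ on the first block of pair $j$ and zero on the second.

Given $G$, extend it to $R^d$ by projection on the cube. Put $\omega=\gamma^2/L_0^2$ and

$$\psi(v)=-p-\omega\,\iota\,G(Av/\omega)\qquad(v\in Z^n).$$

For integer vectors $v$ and $v'$,

$$|\psi(v)-\psi(v')|^2\le M\omega^2L_0^2\sum_j\min\Big\{1,\frac{|(Av-Av')_j|}\omega\Big\}^2\le\omega L_0^2\,|v-v'|_1\le\gamma^2|v-v'|^2 .$$

Extend $\psi$ to $R^n$ by Kirszbraun's theorem and truncate its values to $[-2,0]^n$. An evaluation of $f$ on $Z^n$ costs one evaluation of $G$.

A stationary point $x$ is the projection of $q-\bar\psi(x)$ on $K$, and that point already lies in $K$. Thus

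$$x=q+p+\omega\,\iota\zeta,\qquad\zeta=\int_0^1G(A\lfloor x+s\mathbf 1\rfloor/\omega)\,ds. \tag{7.5}$$

For a block on which $q$ has the entries $q_0,\dots,q_{M-1}$, put

$$\Phi(y)=\frac1M\sum_{i=0}^{M-1}\lfloor y+i/M+q_i\rfloor,\qquad\eta=\sup_y|\Phi(y)-y|.$$

Then $(A\lfloor x+s\mathbf 1\rfloor)_j$ differs from $\omega\zeta_j$ by at most the sum of the two numbers $\eta$ of pair $j$. By (7.5),

$$|G(\zeta)-\zeta|^2\le\frac{2L_0^2}{\omega^2}\sum_{\rm blocks}\eta^2. \tag{7.6}$$

To estimate $\eta$, let $\chi(y)=y-\lfloor y\rfloor-\frac12$. Then

$$\Phi(y)-y=-\frac1{2M}+\frac1M\sum_iq_i-\frac1M\sum_i\chi(y+i/M+q_i).$$

The $q_i$ are exchangeable and uncorrelated, with mean zero and variance at most one. Hermite's identity $\sum_i\chi(y+i/M)=\chi(My)$ and exchangeability give

$$\mathbf E\Big(\sum_i\chi(y+i/M+q_i)\Big)^2\le\frac M4+\frac14+\frac M4 .$$

Hence $\mathbf E(\Phi(y)-y)^2\le9/M$. The function $\Phi$ is nondecreasing and satisfies $\Phi(y+1)=\Phi(y)+1$. Testing it at the multiples of $1/k$ gives $\mathbf E\eta^2\le2/k^2+18k/M$ for every integer $k\ge1$.

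Choose $k$ and then $M$ large, depending only on $\gamma$. By Markov's inequality, the right side of (7.6) is then at most $\varepsilon_0^2d$ with probability at least $9/10$. Suppose the method uses at most $N$ evaluations on average for every $G$. Stopped after $10N$ evaluations, it finds a suitable $\zeta$ with probability at least $4/5$. Therefore $N=2^{\Omega(d)}$. //

For this $K$ take $w=0$, $h=\mathbf 1$, $h_0=4n$ and $T=2$, so that $B=O(n^{3/2})$. Let $\gamma\le\gamma_0$, and use the same mesh and the same random $q$. For the functions in Theorem 7.3, the point $q-\psi_\sigma(x)$ lies in $K(T)$ whenever $x\in\sigma$. So the reflection algorithm ends with a solution of $f_\sigma(x)=q$, and by Theorem 7.2 it needs $O(n^{5/2})$ evaluations on average. Theorem 7.3 concerns the standard position of Freudenthal's triangulation and makes no claim about a randomly rotated one.
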